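# The Resolution Limit of Local & Global Fairness Trade-offs in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much of a federation must be inspected to learn whether local and global fairness agree. Hamman & Dutta (2024) describe their interplay through a partial information decomposition (PID) of disparity and a convex program for the accuracy–fairness frontier. We show that both have a sharp resolution limit. With $K$ clients and additive error $\epsilon=(\log K)^{-a}$, they can be estimated from $K^{o(1)}$ conditionally sampled records if $a<2$, and require $K^{1-o(1)}$ queries if $a>2$. The lower bound holds even when a query returns an exact probability or a client's entire distribution. Over federations of all sizes, the query complexity is $\exp(\tilde\Theta(\epsilon^{-1/2}))$. In contrast, each disparity, and the convex program with either constraint alone, needs only $\mathrm{poly}(1/\epsilon)$ samples. Beyond the limit, an auditor with $K^{1-\Omega(1)}$ queries cannot tell whether 1% or 99% of the Global Disparity is Unique. Nor can the auditor tell whether models that are fair in both senses reach 99% accuracy or stop at 51%. All bounds are unconditional.

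## 1 Introduction

*Federated learning* (FL) trains a model on data that remains with many separate clients. Such a model can be fair to demographic groups in two senses. It is *globally fair* if groups are accepted at equal rates in the pooled population, and *locally fair* if this holds at each client. When clients serve different populations, neither property implies the other.

Hamman & Dutta (2024) give an information-theoretic account of this tension. They use PID to separate a *Unique Disparity*, on which the two notions agree, from the *Redundant* and *Masked Disparities*, on which they disagree. They also introduce the Accuracy and Global-Local Fairness Optimality Problem (AGLFOP), a convex program for the best accuracy under both constraints. Both objects are computed from the statistics of every client. Their paper closes by asking for more efficient PID computation as the numbers of clients and sensitive attributes grow, and points to neural estimators as candidates.

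The question matters because large federations operate by sampling. A few sampled clients and groups are enough to measure either disparity. We ask whether they also reveal how the two disparities interact. They do, down to a precision of about $1/\log^2K$. Below that precision, essentially the whole federation must be read in the worst case.

Our main contributions are the following.

- **Estimation at a cost independent of the federation's size:** The three PID terms and the frontier can be estimated within $\epsilon$ from $\exp(\tilde O(\epsilon^{-1/2}))$ records, for any numbers of clients, groups and feature values (Theorem 1).
- **A matching fundamental limit:** At precision slightly finer than $1/\log^2K$, every method needs $K^{1-o(1)}$ queries (Theorem 2 and Corollary 1). This includes methods that query a perfect generative model with exact likelihoods.
- **An exponential gap between one fairness notion and two:** The AGLFOP with either constraint alone needs $\mathrm{poly}(1/\epsilon)$ samples (Proposition 1). In our hard instances each constraint alone costs at most 1% of accuracy. Together they cost either 1% or almost everything, and these cases cannot be told apart.

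**Related Works.** Duan et al. (2025) and Zhang et al. (2025) compute locally and globally fair classifiers by aggregating information across the clients. Banerjee et al. (2018b) compute unique information from full probability tables. Variational and neural estimators (Pakman et al., 2021; Liang et al., 2023) address continuous or high-dimensional data without worst-case guarantees, and the Gaussian case has a closed form (Sheelo et al., 2026). Seyfried et al. (2025) study testing conditional mutual information from independent samples. To our knowledge, neither a size-independent upper bound nor a lower bound under conditional or likelihood queries was known for the PID or the AGLFOP.

The closest results are in sublinear algorithms. Yoshida (2011) approximates linear programs of bounded-degree constraint problems with a size-independent number of queries. Andoni et al. (2019) prove a polynomial query lower bound for one coordinate of the solution of a sparse linear system.

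Our proofs borrow several ideas. Simulating a local algorithm by queries is due to Parnas & Ron (2007). Writing a circuit as a linear system follows Harrow et al. (2009). Our circuit is a variant of $k$-fold Forrelation (Aaronson & Ambainis, 2015), with a planted distribution adapted from Tal (2020) and Bansal & Sinha (2021). Near-linear lower bounds for such problems were first proved by Bansal & Sinha (2021) and Sherstov et al. (2021). We give a short direct proof of the version we need.

## 2 Preliminaries

**Notations.** A *federation* is the distribution of a finite-valued record $\omega=(X,Z,S,Y)$. Here $X$ denotes the features, $Z\in\mathcal Z$ the sensitive group, $S$ one of $K$ clients, and $Y\in\{0,1\}$ the label. The group may be intersectional, so $\mathcal Z$ may be large.

A *model* is a function $r(X)\in[0,1]$, the probability of predicting $\hat Y=1$. For a set $\mathcal A$ of coordinates, write $r_{\mathcal A}=\mathbb E[r\mid\omega_{\mathcal A}]$, so that $r_\emptyset=\mathbb E r$. The Global and Local Disparities are
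$$G=\mathrm I(Z;\hat Y),\qquad L=\mathrm I(Z;\hat Y\mid S).$$
Logarithms are natural, $h$ is the binary entropy, and $d(\cdot\|\cdot)$ is the binary relative entropy. A tilde hides powers of $\log(1/\epsilon)$.

**Background on Partial Information Decomposition.** When a given model is audited, the record is $(Z,S,\hat Y)$.

**Definition 1** (Unique Disparity; Bertschinger et al., 2014; Hamman & Dutta, 2024). $\mathrm{Uni}=\min_Q\mathrm I_Q(Z;\hat Y\mid S)$, where $Q$ ranges over distributions with the true $(Z,\hat Y)$ and $(Z,S)$ marginals. The Redundant and Masked Disparities are $\mathrm{Red}=G-\mathrm{Uni}$ and $\mathrm{Syn}=L-\mathrm{Uni}$.

**Definition 2** (Frontier). For nonnegative weights $w=(w_0,w_1,w_2)$ summing to one,
$$F(w)=\min_r\ \{w_0\,\mathrm{err}(r)+w_1G(r)+w_2L(r)\},\qquad \mathrm{err}(r)=\Pr(\hat Y\ne Y).$$

All three terms are convex in $r$, so $F$ determines the Pareto frontier. The AGLFOP is the case $X=(Z,S,Y)$. Other choices of $X$ describe models that see less.

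## 3 Main Results

We first specify how a federation is accessed.

**Definition 3** (Queries).
- A *sample query* names a set of coordinates $\mathcal A$ and a value $\alpha$, and returns a record drawn given $\omega_{\mathcal A}=\alpha$.
- A *likelihood query* returns $\Pr(\omega_{\mathcal A}=\alpha)$ exactly.
- A *client query* returns the entire distribution of a chosen client.

To *estimate* a quantity is to output it within $\epsilon$ with probability at least $2/3$. Queries may be adaptive, and computation is unrestricted.

Sample queries are the subcube-conditional queries of Bhattacharyya & Chakraborty (2018). They allow requests such as "another record from this client" or "another record from this group". Our algorithms use only these. Our lower bounds allow all three kinds.

### 3.1 Estimating the Decomposition and the Frontier from Samples

Each fairness notion is easy on its own.

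**Proposition 1** (One Notion at a Time). *The Global and Local Disparities of a model can be estimated with $\epsilon^{-O(1)}$ sample queries. The same holds for the AGLFOP value $F(w)$ whenever $w_1=0$ or $w_2=0$.*

The two notions together behave differently. Local fairness assigns one acceptance rate to each client. Global fairness then imposes one linear equation on those rates for each group.

**Example 1** (A Chain of Clients). Take clients $0,\dots,T$, and split group $t$ evenly between clients $t-1$ and $t$. A locally fair model with client rates $\frac12+\frac12(-1)^tg_t$ accepts group $t$ at rate $\frac12+\frac14(-1)^t(g_t-g_{t-1})$. Accepting every group at rate exactly $\frac12$ forces $g_0=g_T$. However, the drift $g_t=t/T$ costs only $G=O(T^{-2})$.

The example suggests that, at precision $\epsilon$, clients interact across about $\epsilon^{-1/2}$ links. The next theorem shows that, up to logarithms, this many rounds of communication always suffice.

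**Definition 4** (Averaging Algorithm). Every record holds a state, initially its own bit ($Y$, or $\hat Y$ in an audit). A *round* with tolerance $\delta$ specifies in advance a set $\mathcal A$ and at most $1/\delta$ functions of the state with values in $[0,1]$. Each record appends to its state their conditional means given $\omega_{\mathcal A}$. These means may have arbitrary errors of size at most $\delta$, depending on the record only through $\omega_{\mathcal A}$. The last round has $\mathcal A=\emptyset$, and its results determine the output.

**Theorem 1** (Size-Independent Estimation). *The Unique, Redundant and Masked Disparities, and $F(w)$ for any features $X$, can be computed within $\epsilon$ by an averaging algorithm with $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ rounds and tolerance $\epsilon^{O(1)}$. They can be estimated with*
$$\exp\!\big(O(\epsilon^{-1/2}\log^3(1/\epsilon))\big)$$
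*sample queries. For the PID terms and the AGLFOP, $\min\{K,|\mathcal Z|\}\cdot\epsilon^{-O(1)}$ sample queries also suffice.*

The proofs are in Appendix B. The disparities are smooth only relative to entropy. The standard method for such functions takes $O(1/\epsilon)$ steps (Bauschke et al., 2017), and it cannot be accelerated on a large simplex (Aguirre & Ostrovskii, 2026). We reach $\epsilon^{-1/2}$ by using the fact that predictions are binary.

### 3.2 Fundamental Limits on Resolving the Trade-off

**Theorem 2** (Near-Linear Lower Bound). *For every $\gamma\in(0,1)$ there is $C$ such that, for all large $K$, there is*
$$\epsilon\ \ge\ (\log K)^{-2}(\log\log K)^{-C}$$
*for which each task below needs at least $K^{1-\gamma}$ queries. The federations have at most $K$ clients and at most $K$ groups.*

*(a) Given the exact values of $L$ and of $G\ge10\epsilon$, decide whether $\mathrm{Uni}\le0.01\,G$ or $\mathrm{Uni}\ge0.99\,G$.*

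*(b) In the AGLFOP, decide whether some model has accuracy at least $0.99$ and $G+L\le\epsilon^2$, or every model with $G+L\le\epsilon$ has accuracy at most $0.51$. In both cases accuracy $0.99$ is attainable with $G=0$, and also with $L=0$.*

*(c) Decide between the two cases of (b) for models that see only a feature $X$, when $Z$ is binary and independent of $S$.*

*The same bound holds for estimating any PID term, or $F(w)$ for a suitable $w$, within $\epsilon$.*

The proof is in Appendix C. It replaces the chain of Example 1 by a circuit of depth $O(\log K)$ that every locally and globally fair model must approximately execute. The best accuracy depends on the circuit's output, and any $K^{1-\gamma}$ clients reveal almost nothing about that output.

**Corollary 1** (The Resolution Limit). *Fix $a>0$ and let $\epsilon=(\log K)^{-a}$. The worst-case number of queries needed to estimate a PID term or the AGLFOP frontier, over federations with at most $K$ clients, is*
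$$K^{o(1)}\ \text{ if } a<2,\qquad\qquad K^{1\pm o(1)}\ \text{ if } a>2.$$
*With no bound on $K$, estimation within $\epsilon$ takes $\exp(\tilde\Theta(\epsilon^{-1/2}))$ queries. With tolerance $\epsilon^{O(1)}$, it takes $\tilde\Theta(\epsilon^{-1/2})$ averaging rounds.*

**Remark 1** (Other Decompositions). In the second case of (a), our proof bounds from below the weighted output deficiency of Banerjee et al. (2018a). Part (a) therefore holds for every measure of unique information that lies between this deficiency and Definition 1, including the output-deficiency measure they propose.

## 4 Discussion

Measuring local and global disparity is exponentially cheaper than finding out how they interact. Better density estimation cannot close this gap, because Theorem 2 already grants exact likelihoods. A black-box PID estimator with polynomial guarantees must make structural assumptions, such as Gaussianity or a small number of groups.

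Theorem 1 also shows where the difficulty arises. The PID and the AGLFOP are hard only when both clients and groups are numerous. For a shared model that sees only features, two groups are enough.

Our results are asymptotic and worst-case, and we have not optimized constants. The powers of $\log\log K$ at the threshold remain open, as does the complexity for predictions with many values.

## A Background on the Disparity Measures

For every model,
$$G=h(r_\emptyset)-\mathbb Eh(r_Z)=\mathbb E\,d(r_Z\|r_\emptyset),\qquad L=\mathbb Eh(r_S)-\mathbb Eh(r_{ZS})=\mathbb E\,d(r_{ZS}\|r_S).\tag{1}$$
The expected divergences can only increase if $r_\emptyset$ is replaced by another constant, or $r_S$ by another function of $S$. We also use Pinsker's inequality $d(x\|y)\ge2(x-y)^2$ and the bound $d(x\|\frac12)\le4(x-\frac12)^2$.

For a model $q$ with values in $(0,1)$, define $\|u\|_q^2=\mathbb E[u^2/(q(1-q))]$.

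**Lemma 1.** *$G$ and $L$ are convex in $r$. Their second derivatives at $r$ in direction $u$ are at most $\|u\|_r^2$.*

*Proof.* Convexity follows from (1) and the joint convexity of $d$. After the concave term in (1) is dropped, the second derivative is at most $\mathbb E[u_{\mathcal A}^2/(r_{\mathcal A}(1-r_{\mathcal A}))]$, with $\mathcal A=Z$ or $ZS$. Apply Jensen's inequality to the jointly convex function $u^2/r+u^2/(1-r)$. ∎

In an audit, let $a(Z)=\Pr(\hat Y=1\mid Z)$. Definition 1 then reads
$$\mathrm{Uni}=\min\{L(r):\ r=r(Z,S),\ r_Z=a\}.\tag{2}$$

**Lemma 2.** *If $r=r(Z,S)$ and $\mathbb E|r_Z-a|\le t\le\frac12$, then $\mathrm{Uni}\le L(r)+2h(t)$.*

*Proof.* On groups with $r_Z>a$, multiply $r$ by $a/r_Z$. On groups with $r_Z<a$, multiply $1-r$ by $(1-a)/(1-r_Z)$. The result $r'$ is feasible in (2), and $\mathbb E|r'_S-r_S|\le\mathbb E|r'-r|\le t$. Now use (1), the inequality $|h(x)-h(y)|\le h(|x-y|)$, and the concavity of $h$. ∎

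## B Proofs for Section 3.1

**Lemma 3** (From Rounds to Samples). *An averaging algorithm with $R$ rounds and tolerance $\delta\le\frac12$ can be simulated, with probability $9/10$, using $(R/\delta)^{O(R)}$ sample queries. In an audit or in the AGLFOP, $\min\{K,|\mathcal Z|\}(R/\delta)^{O(1)}$ queries suffice.*

*Proof.* Let $\mathcal A_t$ be the coordinate set of round $t$. To every pair $(t,\alpha)$, attach an independent list of $n$ records drawn given $\omega_{\mathcal A_t}=\alpha$. The simulation uses list averages in place of conditional means.

It starts from the last list and draws other lists only when they are needed. Each record in a round-$t$ list requires one list from each earlier round. By induction, evaluating a round-$t$ list consults at most $(n+1)^{t-1}$ lists.

For the analysis, define a *corrected run* on all lists, in increasing order of $t$. Call a list *bad* if one of its averages, computed from the corrected states, is off by more than $\delta$. For a bad list, substitute the exact means. The corrected run is a valid run of the algorithm. If no consulted list is bad, the simulation agrees with it.

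Whether a round-$t$ list is bad depends only on the lists of rounds at most $t$. By Hoeffding's inequality, it is bad with probability at most $(2/\delta)e^{-2n\delta^2}$. Whether it is consulted depends only on the lists of later rounds, so the two events are independent. The expected number of bad consulted lists is thus at most $(n+1)^R(2/\delta)e^{-2n\delta^2}$. This is below $1/10$ for some $n=O(R\delta^{-2}\log(R/\delta))$.

For the second bound, the lists conditioned on $Z$ or on nothing contain at most $Rn|\mathcal Z|$ records in total. Every other list stays within one client, so at most $Rn|\mathcal Z|$ clients are reached. The lists conditioned on $S$ add at most $Rn$ pairs $(z,s)$ per reached client. All remaining lists stay within one such pair, and there are at most $2R$ of them per pair. The same count holds with $Z$ and $S$ exchanged. ∎

### Proof of Proposition 1

By (1), $G$ and $L$ are computed in three rounds each.

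In the AGLFOP, the least error on a set of records with label rate $b$ and acceptance rate $t$ is $|t-b|$. For $i=1,2$, put
$$\psi_i(q,b)=\min_t\{w_0|t-b|+w_i\,d(t\|q)\}.$$
This function lies in $[0,1]$ and is 1-Lipschitz in $b$. By the observation after (1),
$$F(w)=\min_q\mathbb E\,\psi_1(q,Y_Z)\ \text{ if }w_2=0,\qquad F(w)=\mathbb E\min_q\mathbb E[\psi_2(q,Y_{ZS})\mid S]\ \text{ if }w_1=0.$$
For each $q$, the interval $[(1-\epsilon)q,(1-\epsilon)q+\epsilon]$ contains a multiple $q'$ of $\epsilon$. This multiple satisfies $d(t\|q')\le d(t\|q)-\log(1-\epsilon)$ for all $t$. So $O(1/\epsilon)$ values of $q$ and three rounds give error $O(\epsilon)$. Apply Lemma 3. ∎

### Proof of Theorem 1

We minimize
$$V(r)=f(r)+\kappa\,\mathbb E(r_Z-a)^2,\qquad f=w_0\,\mathrm{err}+w_1G+w_2L.$$
For the frontier, take $\kappa=0$. For the Unique Disparity, take $X=(Z,S)$, $w=(0,0,1)$ and $\kappa=\epsilon^{-4}$. In that case $\min V\le\mathrm{Uni}\le1$, so a minimizer has $\mathbb E|r_Z-a|\le\epsilon^2$. Lemma 2 then gives $\mathrm{Uni}\le\min V+2h(\epsilon^2)$.

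It therefore suffices to find $V^*=\min V=V(r^*)$ within $O(\epsilon)$.

**Step 1: phases.** Define
$$\chi(u,q)=\mathbb E\Big[\frac uq+\frac{1-u}{1-q}\Big].$$
Call $q$ *$\Delta$-good* if $V(q)\le V^*+\Delta$ and $\chi(r^*,q)\le40$. The constant model $\frac12$ is $(1+\kappa)$-good.

Given a $\Delta$-good $q$, set $\mu=\Delta/32$ and $\mathcal C=\{(q+u)/2:0\le u\le1\}$. Let $\hat x$ minimize over $\mathcal C$ the function
$$W(x)=V(x)-\mu\,\mathbb E\log(x(1-x))+\tfrac\mu8\|x-q\|_q^2.$$
Put $\bar r=(q+r^*)/2\in\mathcal C$. Since
$$\|r^*-q\|_q^2=\mathbb E\Big[\frac{(r^*)^2}{q}+\frac{(1-r^*)^2}{1-q}\Big]-1\le40,$$
we have $\|\bar r-q\|_q^2\le10$. Convexity gives $V(\bar r)\le V^*+16\mu$.

The derivative of $W$ at $\hat x$ in direction $\bar r-\hat x$ is nonnegative. The logarithmic term contributes exactly $\mu(2-\chi(\bar r,\hat x))$ to it. Bounding the other two terms by convexity, we obtain
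$$V(\hat x)-V^*+\mu\chi(\bar r,\hat x)\le16\mu+2\mu+\tfrac{10}8\mu=19.25\mu.$$
Hence $V(\hat x)\le V^*+0.61\Delta$ and $\chi(r^*,\hat x)\le2\chi(\bar r,\hat x)\le39$. Any point of $\mathcal C$ close enough to $\hat x$ is therefore $(2\Delta/3)$-good, and it starts the next phase.

After $O(\log(1/\epsilon))$ phases, $\Delta\le\epsilon$. Each phase at most halves the distance to $0$ and to $1$. So all boxes $\mathcal C$ lie in $[\epsilon^c,1-\epsilon^c]$ for an absolute constant $c$.

Below, *poly* denotes a fixed power of $1/\epsilon$ that does not depend on the tolerance $\delta$. On the range just described, $V$, $W$ and $\chi(r^*,\cdot)$ are poly-Lipschitz in $L^2$, and $\|\cdot\|_q$ is within a poly factor of the $L^2$ norm. It is thus enough to find $x\in\mathcal C$ with $\|x-\hat x\|_q\le1/\mathrm{poly}$.

**Step 2: solving a phase.** Write $W=f+\psi$. For $x\in\mathcal C$ we have $\|u\|_x^2\le2\|u\|_q^2$. By Lemma 1, $f$ is 2-smooth on $\mathcal C$ in the norm $\|\cdot\|_q$.

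We use the accelerated scheme analyzed by Tseng (2008). Start from $x_0=v_0\in\mathcal C$, let $\theta_t=2/(t+2)$, and set
$$\begin{aligned}y_t&=(1-\theta_t)x_t+\theta_tv_t,\\ v_{t+1}&\approx\arg\min_{v\in\mathcal C}\{\ell_t(v)+\theta_t\|v-v_t\|_q^2\},\\ x_{t+1}&=(1-\theta_t)x_t+\theta_tv_{t+1}.\end{aligned}$$
Here $\ell_t(v)=f(y_t)+\mathbb E[\nabla f(y_t)(v-y_t)]+\psi(v)\le W(v)$.

Step 3 computes $v_{t+1}\in\mathcal C$ within $\mathrm{poly}\cdot\delta$ of the exact minimizer, uniformly in $X$. By strong convexity, for some $\delta'=\mathrm{poly}\cdot\delta$,
$$\ell_t(v_{t+1})+\theta_t\|v_{t+1}-v_t\|_q^2\le W(\hat x)+\theta_t\big(\|\hat x-v_t\|_q^2-\|\hat x-v_{t+1}\|_q^2\big)+\delta'.$$
Smoothness of $f$ and convexity of $\ell_t$ give
$$W(x_{t+1})\le(1-\theta_t)W(x_t)+\theta_t\ell_t(v_{t+1})+\theta_t^2\|v_{t+1}-v_t\|_q^2.$$
With $e_t=W(x_t)-W(\hat x)\ge0$, these inequalities combine to
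$$e_{t+1}\le(1-\theta_t)e_t+\theta_t^2\big(\|\hat x-v_t\|_q^2-\|\hat x-v_{t+1}\|_q^2\big)+\theta_t\delta'.$$
Divide by $\theta_t^2$ and telescope, using $\theta_0=1$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$. After $M$ steps,
$$\tfrac\mu8\|x_M-\hat x\|_q^2\le e_M\le\frac{4\|x_0-\hat x\|_q^2}{M^2}+2\delta'.$$
So $M=\lceil8/\sqrt\mu\rceil$ steps halve the squared distance to $\hat x$, up to an additive $16\delta'/\mu$. Starting from $q$, $O(\log(1/\epsilon))$ restarts finish the phase, provided $\delta$ is a sufficiently high power of $\epsilon$.

**Step 3: implementing a step.** The gradient is
$$\nabla f(y)=\mathbb E\big[w_0(1-2Y)+w_1(\operatorname{logit}y_Z-\operatorname{logit}y_\emptyset)+w_2(\operatorname{logit}y_{ZS}-\operatorname{logit}y_S)\ \big|\ X\big].$$
After rescaling, five rounds compute it with uniform error $\mathrm{poly}\cdot\delta$.

For a real number $\nu$, let $v^\nu$ minimize, separately at each value of $X$ and over $v\in[q/2,(1+q)/2]$, the expression
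$$(\nabla f(y_t)+\nu)v-\mu\log(v(1-v))+\frac{\frac\mu8(v-q)^2+\theta_t(v-v_t)^2}{q(1-q)}.$$
This minimizer is nonincreasing and $(1/\theta_t)$-Lipschitz as a function of $\nabla f(y_t)+\nu$.

If $\kappa=0$, the exact update is $v^0$. Otherwise, the first-order conditions show that it is $v^{\nu(Z)}$, where $\nu(z)$ is the root of
$$\nu\mapsto\nu-2\kappa\big(\mathbb E[v^\nu\mid Z=z]-a(z)\big).$$
This function has slope at least one, and its root lies in $[-2\kappa,2\kappa]$. One round evaluates it within $\mathrm{poly}\cdot\delta$, for all groups at once. Its sign can be misread only within $\mathrm{poly}\cdot\delta$ of the root. Bisection therefore locates $\nu(z)$ within $\mathrm{poly}\cdot\delta$ in $O(\log(1/\epsilon))$ rounds.

**Step 4: counting.** A phase takes $O((1+\Delta^{-1/2})\log^2(1/\epsilon))$ rounds. Since $\Delta$ decreases geometrically, the total is $O(\epsilon^{-1/2}\log^2(1/\epsilon))$. A constant number of further rounds evaluates $V$ at the final point. In an audit, they also evaluate $G$ and $L$ of the audited model, which gives $\mathrm{Red}$ and $\mathrm{Syn}$. Lemma 3 yields both query bounds. ∎

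## C Proofs for Section 3.2

### C.1 From Linear Systems to Federations

A *system* consists of equations $\sum_jc_{ij}g_j=0$ with $\sum_j|c_{ij}|=1$, a distribution $\pi$ on the equations, and a distinguished variable $o$. Define its residual by
$$\rho(g)^2=\mathbb E_{i\sim\pi}\Big(\sum_jc_{ij}g_j\Big)^2.$$
Fix a large number $\Lambda$, and let $g$ range over vectors with entries in $[-1,1]$. The system is

- *solvable* if some $g$ has $g_o=1$ and $\rho(g)\le\Lambda^{-5/2}$;
- *rigid* if every $g$ has $g_o\le0.001+\Lambda\rho(g)$.

Set $\tau=10^{-3}\Lambda^{-2}$ and $\epsilon=10^{-9}\Lambda^{-2}$.

Draw $i\sim\pi$, then $j$ with probability $|c_{ij}|$, and independent uniform signs $\sigma,\zeta$. Define the *equation label* $E=(i,\sigma)$ and the *variable label* $J=(j,\sigma\operatorname{sgn}c_{ij})$. We build three federations, each a mixture of two kinds of records.

| | Equation records | Probe records | Probe weight |
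|---|---|---|---|
| $P_a$ (audit) | $Z=E,\ S=J$ | $Z=(*,\zeta),\ S=(o,\zeta)$ | $\tau$ |
| $P_b$ (AGLFOP) | $Z=E,\ S=J$ | $Z=*,\ S=(o,\zeta)$ | $0.99$ |
| $P_c$ (binary $Z$) | $Z=1,\ S=E,\ X=J$ | $Z=0,\ S=E,\ X=(o,\zeta)$ | $0.99$ |

In every record the bit ($\hat Y$ in $P_a$, and $Y$ otherwise) is $\mathbf 1\{\zeta=+\}$. On equation records it is thus an independent fair coin.

In $P_b$, the model $\hat Y=Y$ has $G=0$ and no error. The model that outputs the sign of the client's label has $L=0$ and error $0.005$. In $P_c$, $Z$ is independent of $S$.

**Lemma 4.** *For all large $\Lambda$, the following hold.*

1. *In $P_a$, $G=\tau\log2$. If the system is solvable, $\mathrm{Uni}\le0.01G$. If it is rigid, $\mathrm{Uni}\ge0.99G$.*
2. *In $P_b$ and $P_c$, if the system is solvable, some model has $\mathrm{err}\le0.005$ and $G+L\le\epsilon^2$. If it is rigid, every model with $G+L\le100\epsilon$ has $\mathrm{err}\ge0.49$.*

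*Proof.* For a function $q$ from variable labels to $[0,1]$, put $g_j=q(j,+)-q(j,-)$ and $t=\mathbb E[q(J)\mid E]$. Then $t(i,+)-t(i,-)=\sum_jc_{ij}g_j$. Hence, for every constant $m$,
$$\mathbb E(t-m)^2\ge\rho(g)^2/4.\tag{3}$$
The value of $G$ in $P_a$ is immediate from (1).

*Solvable systems.* Take the promised $g$ and set $q(j,\sigma)=(1+\sigma g_j)/2$. This predicts every probe record exactly, and $\mathbb E(t-\frac12)^2=\rho^2/4$.

In $P_a$, the model $q(S)$ has $L=0$. Lemma 2 gives $\mathrm{Uni}\le2h(\Lambda^{-5/2})=o(\tau)$.

In $P_b$, the model $q(S)$ has $L=0$ and $G\le\rho^2$. In $P_c$, the model $q(X)$ has $G=0$ and $L\le\mathbb E\,d(r_{ZS}\|\frac12)\le\rho^2$. Both have error $0.005$, and $\rho^2\le\Lambda^{-5}\le\epsilon^2$.

*Rigid systems, part 1.* Let $r$ be feasible in (2), and let $q=r_S$. Joint convexity gives $L(r)\ge\mathbb E\,d(a\|q_Z)$. The minimum of this expression over $q$ is the deficiency of Remark 1.

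By Pinsker's inequality and (3), the equation groups contribute at least $(1-\tau)\rho^2/2\ge\rho^2/4$. The probe groups contribute
$$-\frac\tau2\big[\log q(o,+)+\log(1-q(o,-))\big]\ge-\tau\log\frac{1+g_o}2\ge\tau(\log2-g_o).$$
By rigidity,
$$L(r)\ge\tau\log2-0.001\tau-\tau\Lambda\rho+\frac{\rho^2}4\ge\tau\log2-0.001\tau-\tau^2\Lambda^2\ge0.99\,\tau\log2.$$

*Rigid systems, part 2.* Let $\Gamma=G+L$.

In $P_b$, take $q=r_S$. Pinsker's inequality gives $\mathbb E(r_{ZS}-q)^2\le L/2$ and $\mathbb E(r_Z-r_\emptyset)^2\le G/2$. Since $q_Z-r_Z=\mathbb E[q-r_{ZS}\mid Z]$, it follows that $\mathbb E(q_Z-r_\emptyset)^2\le\Gamma$.

In $P_c$, take $q=r$. The group $Z=0$ has the same acceptance rate $m$ at every client. Pinsker's inequality gives $L\ge2(0.01)(0.99)\,\mathbb E(t-m)^2$.

In both cases, (3) yields $\rho\le20\sqrt\Gamma$. The probe records alone then give
$$\mathrm{err}\ge0.99\cdot\frac{1-g_o}2-\sqrt\Gamma\ge0.494-11\Lambda\sqrt\Gamma.$$
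This is at least $0.49$ when $\Gamma\le100\epsilon=10^{-7}\Lambda^{-2}$. ∎

### C.2 A Correlation That Few Queries Cannot Detect

Fix an integer $k>1+4/\gamma$. Let $N=2^n$ and $Q=\lfloor N^{1-\gamma/2}\rfloor$, and let $H$ be the orthogonal $N\times N$ Walsh–Hadamard matrix.

We use the following chaining estimate of Rudelson & Vershynin (2008). Let $x_1,\dots,x_N\in\{\pm1\}^N$, let $\sigma_i$ be independent uniform signs, and let $x^A$ denote restriction to the coordinates in $A$. Then, for an absolute constant $C_0$,
$$\mathbb E\max_{|A|\le s}\Big\|\sum_i\sigma_ix_i^A(x_i^A)^\top\Big\|\le C_0\sqrt s\,\log^2N\,\max_{|A|\le s}\Big\|\sum_ix_i^A(x_i^A)^\top\Big\|^{1/2}.$$
Apply this to the columns of $\sqrt NH$ with $s=2Q$. We obtain a diagonal sign matrix $D$ with the following property. Every submatrix of $U=HDH$ with at most $Q$ rows and at most $Q$ columns has operator norm at most
$$\vartheta=C_0\sqrt{2Q/N}\,\log^2N.$$
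Fix this orthogonal matrix $U$. By the choice of $k$, we have $Q\vartheta^{k-1}\to0$.

For $z=(z_1,\dots,z_k)\in(\{\pm1\}^N)^k$, define
$$\Phi(z)=\frac1N\mathbf 1^\top\operatorname{diag}(z_k)\,U\operatorname{diag}(z_{k-1})\cdots U\operatorname{diag}(z_1)\mathbf 1\ \in[-1,1].$$
For uniform $z$, averaging over $z_k$ gives $\mathbb E\Phi^2=1/N$.

We now define the *planted distribution*. Let $\Psi$ be the standard normal distribution function, and let $\varphi=\Psi-\frac12$. Draw independent $\xi_1,\dots,\xi_{k-1}\sim\mathcal N(0,I_N)$ and set $\eta_j=U\xi_j$. Given these vectors, draw all signs independently, with coordinatewise means
$$\varphi(\xi_1)\ \text{ for }z_1,\qquad\varphi(\eta_{j-1})\varphi(\xi_j)\ \text{ for }z_j\ \ (1<j<k),\qquad\varphi(\eta_{k-1})\ \text{ for }z_k.$$

**Lemma 5.** *Let $p=(4\pi)^{-k}$. Under the planted distribution:*

1. *$(z_1,\dots,z_{k-1})$ is uniform.*
2. *$\Pr(\Phi\ge p)\ge p$.*
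3. *Every assignment to at most $Q$ coordinates of $z$ has probability within a factor $\exp(\pm2Q\vartheta^{k-1})$ of its uniform probability.*

*Proof.* Suppose the coordinates in $A_j$ of each $z_j$ are assigned. The ratio of planted to uniform probability is
$$\mathcal R=\mathbb E\Big[\prod_{A_1}\big(1+z_1\varphi(\xi_1)\big)\ \prod_{j=2}^{k-1}\prod_{A_j}\big(1+z_j\varphi(\eta_{j-1})\varphi(\xi_j)\big)\ \prod_{A_k}\big(1+z_k\varphi(\eta_{k-1})\big)\Big].\tag{4}$$

*Part 1.* If $A_k=\emptyset$, integrate out $\xi_{k-1},\dots,\xi_1$ in that order. Since $\varphi$ has Gaussian mean zero, $\mathcal R=1$.

*Part 2.* For standard normals $x,y$ with correlation $t$, Sheppard's formula gives $\mathbb E[\varphi(x)\varphi(y)]=\arcsin(t/2)/(2\pi)$. Expanding $\Phi$, we get $\mathbb E\Phi=N^{-1}\mathbf 1^\top M^{k-1}\mathbf 1$, where
$$M_{uv}=\frac{U_{uv}\arcsin(U_{uv}/2)}{2\pi}\ge\frac{U_{uv}^2}{4\pi}.$$
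The matrix $(U_{uv}^2)$ is stochastic, so $\mathbb E\Phi\ge(4\pi)^{1-k}\ge2p$. The claim follows because $\Phi\le1$.

*Part 3.* For $|b|\le1$, let $\nu_b$ be the law with density $1+b\varphi$ relative to the standard normal. Its distribution function is $\Psi-\frac b2\Psi(1-\Psi)$. Each quantile $y$ of $\nu_b$ therefore satisfies
$$\Big|\frac{dy}{db}\Big|=\frac{\Psi(1-\Psi)}{2(1+b\varphi)\Psi'}\le\frac{\min\{\Psi,1-\Psi\}}{\Psi'}\le\sqrt{\pi/2}<2.$$
So $\nu_b$ and $\nu_{b'}$ can be coupled to differ by at most $2|b-b'|$ almost surely. Note also that $|\varphi'|\le\frac12$.

We evaluate (4) from left to right. Define
$$\begin{aligned}f_1(x)&=\prod_{u\in A_1}\big(1+z_1(u)\varphi(x_u)\big),\\ \tilde f_j(y)&=\mathbb E\big[f_j(\xi_j^{A_j})\ \big|\ \eta_j^{A_{j+1}}=y\big],\\ f_{j+1}(x)&=\int\tilde f_j\ d\bigotimes_{u\in A_{j+1}}\nu_{z_{j+1}(u)\varphi(x_u)}.\end{aligned}$$
These functions are positive and have Gaussian mean one. Moreover,
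$$\mathcal R=\int\tilde f_{k-1}\ d\bigotimes_{u\in A_k}\nu_{z_k(u)}.$$
We track the Euclidean Lipschitz constants of their logarithms.

- The constant of $\log f_1$ is at most $\sqrt Q$, since each partial derivative is at most $1$ in absolute value.
- Given $\eta_j^{A_{j+1}}=y$, the vector $\xi_j^{A_j}$ equals $(U_{A_{j+1},A_j})^\top y$ plus noise whose law does not depend on $y$. Passing from $f_j$ to $\tilde f_j$ thus multiplies the constant by at most $\vartheta$.
- Changing $x$ to $x'$ moves the coupled integration variable by at most $\|x-x'\|_2$. Passing from $\tilde f_j$ to $f_{j+1}$ thus does not increase the constant.

Hence $\log\tilde f_{k-1}$ is $\sqrt Q\,\vartheta^{k-1}$-Lipschitz. The measure defining $\mathcal R$ can be coupled with the standard Gaussian at distance at most $2\sqrt Q$, and $\tilde f_{k-1}$ has Gaussian mean one. Therefore $|\log\mathcal R|\le2Q\vartheta^{k-1}$. ∎

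### C.3 Proof of Theorem 2

In this section, norms and inner products on $\mathbb R^N$ are normalized so that $\|\mathbf 1\|=1$.

**The system.** The matrix $H$ is a product of $n$ one-bit Hadamard transforms. The matrix product in $\Phi$ can therefore be written as $O_T\cdots O_1$, with $T=k+(k-1)(2n+1)$. Each $O_t$ is a diagonal sign matrix or a one-bit Hadamard transform. Set
$$m=\lceil\log T\rceil,\qquad B=e^4(2m)^{k/2},\qquad\lambda=p/B,\qquad\Lambda=3(T+2)/\lambda.$$
The variables are two scalars $g_{\rm in},g_o$ and vectors $g_0,\dots,g_T\in\mathbb R^N$. The equations form $T+2$ layers:
$$g_0=g_{\rm in}\mathbf 1,\qquad g_t=O_tg_{t-1}\quad(1\le t\le T),\qquad\langle\mathbf 1,g_T\rangle=\lambda g_o.$$
Divide each scalar equation by the $\ell_1$ norm of its coefficients, which lies in $[1,3]$. Let $\pi$ choose a uniform layer and then a uniform equation in that layer.

Given $K$, take the largest $n$ with $2((T+1)N+2)\le K$. The three federations then have at most $K$ clients and at most $K$ groups, and $N\ge K/O(\log K)$. Also $\Lambda=O(\log K\,(\log\log K)^{k/2})$, so $\epsilon$ has the stated size.

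**Uniform signs give a rigid system.** For any $g$, the norms of the unscaled residuals of the $T+2$ layers sum to at most $3(T+2)\rho(g)$. Since every $O_t$ is orthogonal,
$$\lambda|g_o|\le|\Phi(z)|+3(T+2)\rho(g).$$
The system is therefore rigid when $|\Phi|\le0.001\lambda$. As $\mathbb E\Phi^2=1/N$, this has probability $1-o(1)$.

**Planted signs often give a solvable system.** Let $v_t=O_t\cdots O_1\mathbf 1$. We claim that
$$\mathbb E\,v_t(u)^{2m}\le(2m)^{mk}\quad\text{for all }t,u.\tag{5}$$
Consider the steps from the factor $\operatorname{diag}(z_j)$, with $j<k$, until just before $\operatorname{diag}(z_{j+1})$. There, each entry of $v_t$ has the form $\sum_u\alpha_uz_j(u)v(u)$. The coefficients are deterministic with $\sum_u\alpha_u^2=1$, and $v$ is the vector just before $z_j$ is applied.

By Lemma 5(1), $z_j$ is uniform and independent of $v$. The inequalities of Khintchine and Jensen bound the $2m$-th moment of the entry by
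$$(2m)^m\,\mathbb E\Big(\sum_u\alpha_u^2v(u)^2\Big)^m\le(2m)^m\max_u\mathbb E\,v(u)^{2m}.$$
The last factor $\operatorname{diag}(z_k)$ changes only signs. Induction on $j$ proves (5).

By (5), $\mathbb E\|(|v_t|/B-1)_+\|^2\le e^{-8m}\le T^{-8}$. With probability $1-o(1)$, all these norms are at most $T^{-3}$. By Lemma 5(2), this event and $\Phi\ge p$ hold together with probability at least $p-o(1)$.

In that case, set $g_o=1$ and $g_{\rm in}=\lambda/\Phi\le1/B$. The vectors $g_{\rm in}v_t$ solve the system exactly. Clipping them to $[-1,1]$ moves each by at most $T^{-3}$ in norm. The clipped solution has $\rho\le2T^{-3}\le\Lambda^{-5/2}$ for large $K$, so the system is solvable.

**Each query reads at most one hidden sign.** The magnitudes $|c_{ij}|$ do not depend on $z$. Each equation and each variable has at most one coefficient whose sign depends on $z$, and that sign is determined by one coordinate of $z$. This handles client queries.

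Now consider an event $\{\omega_{\mathcal A}=\alpha\}$. Probe records do not depend on $z$. On equation records, there are two cases.

- The event fixes both $E$ and $J$. Then reading $\operatorname{sgn}c_{ij}$ determines its probability and the conditional law.
- The event fixes at most one of $E$ and $J$. Then its probability does not depend on $z$. To sample, first draw the kind of record, the pair $(i,j)$, the bit, and the sign of one label, none of which requires $z$. Then read $\operatorname{sgn}c_{ij}$ to complete the other label.

The values of $G$ and $L$ in $P_a$ do not depend on $z$ either.

**Conclusion.** Suppose one of the tasks (a)–(c) is solved with probability $2/3$ using fewer than $K^{1-\gamma}$ queries. By Lemma 4, the algorithm distinguishes solvable systems from rigid ones. A constant number of repetitions lowers its error to $p/10$, and for large $K$ it still reads at most $Q$ signs.

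Under the planted distribution it answers "solvable" with probability at least $p/2$. Under the uniform distribution it does so with probability at most $p/10+o(1)$. However, once its randomness is fixed it is a decision tree whose leaves are assignments to at most $Q$ signs. By Lemma 5(3), the two probabilities differ by a factor $1+o(1)$. This is a contradiction.

It remains to treat estimation. An estimate of any PID term within $\epsilon$ solves (a). For the frontier, take $w$ proportional to $(100\epsilon,1,1)$. By Lemma 4(2), the minimum of $100\epsilon\,\mathrm{err}+G+L$ is at most $\epsilon$ for solvable systems and at least $49\epsilon$ for rigid ones. The two values of $F(w)$ thus differ by at least $16\epsilon$, and the same contradiction applies. ∎

### C.4 Proof of Corollary 1

If $a<2$, Theorem 1 gives $\exp(O((\log K)^{a/2}(\log\log K)^3))=K^{o(1)}$ queries. If $a>2$, Theorem 2 gives the lower bound $K^{1-\gamma}$ for every $\gamma$ and all large $K$. The last bound of Theorem 1 gives the upper bound $K(\log K)^{O(1)}$.

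When $K$ is unrestricted, apply Theorem 2 with $\gamma=\frac12$ and $\log K=\Theta(\epsilon^{-1/2}/\log^C(1/\epsilon))$. This gives $\exp(\tilde\Omega(\epsilon^{-1/2}))$ queries, matching Theorem 1. By Lemma 3, an averaging algorithm with $R$ rounds and tolerance $\epsilon^{O(1)}$ must then satisfy $R\log(R/\epsilon)=\tilde\Omega(\epsilon^{-1/2})$. Hence $R=\tilde\Omega(\epsilon^{-1/2})$. ∎
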